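# How much of the trajectory variance in a functional linear model can be removed?

Claude

*Autonomous unpublished manuscript*

**Summary.** The variance of the two-step estimator of a functional linear model contains a term of order $1/n$ that comes from the $n$ subject trajectories and does not decrease with the number $T$ of time points. We ask how much of it can be removed when the time points are common and equispaced, the covariates are time invariant and the trajectories share an unknown law. For dense sampling and coefficients other than the intercept, we find the smallest asymptotic variance of a regular estimator and attain it, for every mean-square continuous law with bounded fourth moments. The two-step estimator is efficient at all times if and only if the trajectories are Gaussian. The whole term is removable for stationary diffusions with smooth coefficients and non-degenerate, non-constant volatility. For these diffusions, with normal or no measurement errors and $T$ at most polynomial in $n$, we determine the minimax rate for the coefficient functions, the intercept being taken up to a constant. The familiar plateau at $n^{-1/2}$ disappears, and with measurement errors there is a phase with rate $n^{-1/2}T^{-1/8}$. Minimax rates for derivatives are also found. They hold even for bounded $n$ if the derivative of the volatility is non-zero almost everywhere.

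*Keywords*: Adaptive estimation; Diffusion processes; Fisher information; Functional linear models; Longitudinal data; Minimax rates

## 1. Introduction

In many longitudinal studies a response, such as a hormone level, is recorded on a common schedule, and interest centres on its changing association with base-line covariates. For $n$ subjects seen at the times $t_j=j/T$, the functional linear model is

$$Y_{ij}=X_i^{\rm T}\beta(t_j)+\epsilon_{ij},\qquad \epsilon_{ij}=v_i(t_j)+\sigma e_{ij},\qquad j=1,\dots,T.\tag{1.1}$$

Here $X_i\in\mathbb R^d$ has first entry 1, the trajectories $v_i$ are independent copies of a centred process $v$ with covariance function $\gamma_0$, and $\sigma e_{ij}$ is measurement error.

Fan and Zhang (2000) estimate $\beta$ by least squares at each time point, followed by smoothing. In their theorem 3, the variance of the estimate of $\beta_r^{(q)}(t)$ contains the trajectory term

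$$\omega^{rr}\gamma_{q,q}(t,t)/n.\tag{1.2}$$

Here $\omega^{rr}$ is the $r$th diagonal entry of the inverse second-moment matrix of the covariates, and $\gamma_{q,q}$ is the mixed derivative of $\gamma_0$ of order $(q,q)$. Their corollary 1 asserts that this term vanishes for $q\ge1$ when $v$ is stationary, so that derivatives could be estimated from a bounded number of subjects.

That assertion is incorrect, because $\gamma_{q,q}(t,t)$ is the variance of $v^{(q)}(t)$. For example, let $v(t)=Z_1\cos t+Z_2\sin t$ with independent standard normal $Z_1,Z_2$. The intercepts $0$ and $\sin t$ then give equivalent laws for $n$ complete curves, and no estimator is consistent for fixed $n$. The corollary nevertheless suggests a question. *Which part of the trajectory term belongs to the problem, and which part only to the estimator?*

Existing theory treats this term as a floor. Hart and Wehrly (1986) and Benhenni and Degras (2014) found it for linear smoothers, and it defines the dense regime of Zhang and Wang (2016). For a mean function with $s$ derivatives, Cai and Yuan (2011) obtained the minimax rate $T^{-s}+n^{-1/2}$, so that time points beyond $n^{1/(2s)}$ bring no gain. Berger and Holzmann (2025) gave nearly sharp rates for derivatives. For paths as rough as Brownian motion, their exponent of $n^{-1}$ stops improving at $(s-q)/(2s-1)$. These lower bounds concern the worst law in a class of trajectory laws.

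We instead fix the law and do not reveal it to the estimator. Our first result shows that, for $q=0$ and $r\ge2$, the irreducible part of (1.2) is obtained by replacing $\gamma_0(t,t)$ with a quantity $\gamma_*(t)$ defined through Fisher information on path space. The two agree for all $t$ only for Gaussian trajectories. At the other extreme, $\gamma_*\equiv0$ for a regular stationary diffusion

$$dv=b(v)\,dt+a(v)^{1/2}\,dW\tag{1.3}$$

with non-constant $a$, because the roughness of a curve reveals the position of its trajectory. We then find the rates that replace $n^{-1/2}$ for these diffusions, with $a$ and $b$ unknown. Covariances cannot detect the distinction. If $b(x)=-x$, then every $a$ gives the exponential correlation used in the first simulation of Fan and Zhang (2000).

Several ingredients have precedents. Theorem 1 is a function space counterpart of the adaptive estimation of Stone (1975) and Bickel (1982), and it uses residual moments in the manner of Newey (1988) and Im and Schmidt (2008). The variational definition of information follows Huber (1981); see Bogachev (2010) for differentiable measures in infinite dimensions. That one path determines parameters of the volatility is classical (Genon-Catalot and Jacod, 1993), as is regression of squared increments on position (Florens-Zmirou, 1993). The effective sample size $T^{1/2}$ under noise appears in Gloter and Jacod (2001), and our block means are a form of pre-averaging (Jacod *et al.*, 2009).

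Section 2 fixes notation, Section 3 constructs the estimators and Section 4 states the results. Conditions and proofs are in Appendix A.

## 2. Two-step estimates and their residuals

Suppose that $\beta$ has $s=p+1\ge2$ derivatives in the sense of condition (c) in Appendix A. Put $\Omega_n=n^{-1}\sum X_iX_i^{\rm T}$ and write

$$\mathcal L(z_i)=(n\Omega_n)^{-1}\sum_iX_iz_i$$

for least squares across subjects, with $r$th entry $\mathcal L_r$. Note that $\mathcal L(1)=\iota_1$, where $\iota_r$ is the $r$th unit vector.

Let $w_{q,j}(t)$ be the weights for the $q$th derivative of a least squares polynomial of degree $p$, fitted on a subinterval of $[0,1]$ of length $h\ge2s/T$ that contains $t$. They reproduce derivatives of such polynomials and are bounded by $C/(Th^{q+1})$. The two-step estimator is

$$\hat\beta^{(q)}(t)=\sum_jw_{q,j}(t)\,\mathcal L(Y_{ij}).\tag{2.1}$$

With $\epsilon_i^*(u)=\sum_jw_{0,j}(u)\epsilon_{ij}$, the smoothed residual curves are

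$$\hat v_i(u)=\sum_jw_{0,j}(u)Y_{ij}-X_i^{\rm T}\hat\beta(u)=\epsilon^*_i(u)-X_i^{\rm T}\mathcal L\{\epsilon^*_i(u)\}.\tag{2.2}$$

They do not depend on $\beta$.

To measure roughness we use blocks of $k$ time points, where $k=\lceil T^{1/2}\rceil$ if $\sigma>0$ and $k=1$ if $\sigma=0$. Put $\tau=k/T$. Block $l$ consists of the time points in $((l-1)\tau,l\tau]$. Three bandwidths will matter:

$$h_0=T^{-1}+\mathbf 1_{\{\sigma>0\}}(nT)^{-1/(2s+1)},\qquad h_1=n^{-1/(2s-1)},\qquad h_2=(\tau/n)^{1/(2s+1)}.$$

The four inequalities

$$\tau\le h_1^2,\qquad\tau\le h_2^2,\qquad h_2\le h_1,\qquad h_2^s\le n^{-1/2}\tau^{1/4}\tag{2.3}$$

are equivalent. When they hold we call the design *very dense*.

## 3. Refining the two-step estimates

### 3.1. General trajectories

Fix $t$, and let $u_1=t,u_2,\dots$ be distinct and dense in $[0,1]$. Let $\Phi_1,\Phi_2,\dots$ list the sines and cosines of finite rational combinations of the $v(u_\ell)$. Rescale $\Phi_m$ so that the supremum norms of $\Phi_m$ and of its first and second partial derivatives sum to at most $2^{-m}$. Define

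$$\hat G_{im}=\Phi_m(\hat v_i)-\sum_\ell\Big\{n^{-1}\sum_{i'}\partial_\ell\Phi_m(\hat v_{i'})\Big\}\hat v_i(u_\ell).$$

Let $\hat\lambda\in\ell^2$ minimize the sample variance of $\hat v_i(t)-\lambda^{\rm T}\hat G_i$ plus $n^{-1/10}\|\lambda\|^2$. The refined estimator is

$$\check\beta_r(t)=\hat\beta_r(t)-\mathcal L_r(\hat\lambda^{\rm T}\hat G_i),\qquad r\ge2.\tag{3.1}$$

### 3.2. Diffusion trajectories: coefficient functions

Suppose that $T\le n^K$ for a fixed positive integer $K$. Split the subjects into $4K+3$ groups of comparable size, each satisfying condition (a). For large $n$ a random split has this property with high probability, so such a split exists. The operator $\mathcal L$ now refers to the group in use.

The initial pilot is estimator (2.1) on the first group, with $h=2s\min(h_0,\tau)$. If $T<n^{1/(2s)}$ we stop there. Otherwise a *round* uses the current pilot $\hat\beta$ and two fresh groups. Let $z_{il}$ be the mean of $Y_{ij}-X_i^{\rm T}\hat\beta(t_j)$ over block $l$, and put

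$$R_{il}=(z_{i,l+3}-2z_{i,l+2}+z_{i,l+1})^2/\tau,\qquad1\le l\le\lfloor1/\tau\rfloor-3.$$

The first fresh group estimates roughness as a function of position. Let $g=n^{-1/(100s)}$ and $\Lambda=(\log n)^{1/4}$. Cover $[-\Lambda-1,\Lambda+1]$ by intervals of length $2g$ centred at consecutive multiples of $g$. On each interval regress $R_{il}$ on a polynomial of degree $50sK$ in $z_{il}$, pooling over $i$ and $l$. Join the fits by a smooth partition of unity at scale $g$ to obtain $\hat A$. Let $\psi$ be $\hat A'$ times a smooth cut-off of fixed shape that equals 1 on $[-\Lambda,\Lambda]$ and vanishes off $[-\Lambda-1,\Lambda+1]$.

The second fresh group supplies the raw corrections

$$d_l=\hat J^{-1}\mathcal L\big[\psi(z_{il})\{\hat A(z_{il})-R_{il}\}\big],\tag{3.2}$$

where $\hat J$ is the average of $(\psi\hat A')(z_{il})$ over $i$ and $l$. Undefined quantities are set to 0.

If the design is not very dense, one round suffices:

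$$\tilde\beta(t)=\hat\beta(t)+\text{mean of the }\lceil\tau^{-1/2}\rceil\text{ corrections }d_l\text{ nearest to }t.\tag{3.3}$$

If it is very dense, take $h=h_2$ and

$$\tilde\beta(t)=\sum_jw_{0,j}(t)\{\hat\beta(t_j)+d_{l(j)}\},\tag{3.4}$$

where $l(j)$ is the available block nearest to $t_j$. The next pilot is the continuous piecewise polynomial of degree $p$ interpolating $\tilde\beta$ on an equispaced grid with mesh of order $h_2$. We report (3.4) from round $2K+1$.

### 3.3. Diffusion trajectories: derivatives

If the design is not very dense, use estimator (2.1) with $h=2s(h_0+h_1)$. Otherwise we work within subjects, so that $n$ may be small.

Take a window of $m=\lceil h_2/\tau\rceil$ consecutive blocks, and put $h=m\tau$ and $\eta=\tau^{1/2}/h\le1$. Let $t^*$ be the mean of its time points. Use the time scale $u=(t-t^*)/h$, on which the blocks have mean times $u_1,\dots,u_m$.

For one subject, fit a least squares polynomial $P(u)$ of degree $p$ on the window. Let $U_l$ be $h^{-1/2}$ times the mean residual in block $l$, and put $R_l=m(U_{l+1}-2U_l+U_{l-1})^2$. Let $\phi(u,y)$ list the monomials of degree at most $2sp$ in $u$ and at most $2s-1$ in $y$. With $\phi_l=\phi(u_l,U_l)$, form

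$$\Gamma=m^{-1}\sum_{l=2}^{m-1}\phi_l\phi_l^{\rm T},\qquad h^{-1/2}\operatorname{adj}(\Gamma)\,m^{-1}\sum_{l=2}^{m-1}\phi_lR_l.\tag{3.5}$$

Let $B$ and $D$ be the entries of the last vector that belong to the monomials $y$ and $u$ respectively. The ratio $D/B$ measures the movement of contours of equal roughness, as in the optical flow method of Lucas and Kanade (1981). Our raw estimate of $\beta'(t^*)$ is

$$\Big\{\sum_i(B_i^2+\eta)X_iX_i^{\rm T}\Big\}^{-1}\sum_iX_i\Big\{(B_i^2+\eta)\frac{P_i'(0)}h-\frac{B_iD_i}{h^{1/2}}\Big\}.\tag{3.6}$$

To estimate $\beta^{(q)}(t)$, interpolate the raw estimates from $p$ adjacent windows near $t$ by a polynomial of degree $p-1$, and differentiate it $q-1$ times.

## 4. Asymptotic results

Let $\mathcal C$ be the class of twice continuously differentiable functions $F$ of finitely many values $v(u_\ell)$, at arbitrary times in $[0,1]$, with bounded first and second derivatives. For a function $f$ on $[0,1]$ put $\partial_fF=\sum_\ell f(u_\ell)\partial_\ell F$. The Fisher information $I(f)$ is the least constant such that

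$$(E\,\partial_fF)^2\le I(f)\operatorname{var}(F)\qquad\text{for all }F\in\mathcal C,\tag{4.1}$$

and is infinite if there is none. Define

$$\gamma_*(t)=\sup\{f(t)^2:I(f)\le1\}.$$

Call an estimator of $\beta_r(t)$ *regular* if, for each $\beta$ satisfying condition (c), its error times $n^{1/2}$ has the same limit law under $\beta+n^{-1/2}f\mathbf c$ for all continuous $f$ and all $\mathbf c\in\mathbb R^d$.

*Theorem 1.* Suppose that conditions (a)–(c) in Appendix A hold, $n\to\infty$, $T/n^{1/(2s)}\to\infty$ and $\Omega_n\to\Omega$. Let $r\ge2$ and $\omega^{rr}=(\Omega^{-1})_{rr}$.

(i) If $Th\to\infty$ and $nh^{2s}\to0$, estimator (3.1) is regular with limit law $N\{0,\omega^{rr}\gamma_*(t)\}$.

(ii) The limit law of every regular estimator has second moment at least $\omega^{rr}\gamma_*(t)$.

(iii) We have $\gamma_*(t)\le\gamma_0(t,t)$, with equality for all $t$ if and only if $v$ is Gaussian.

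(iv) If $v$ is a diffusion satisfying condition (d) and $a$ is not constant, then $\gamma_*\equiv0$.

Thus the removable part of term (1.2) for $q=0$ is exactly $\omega^{rr}\{\gamma_0(t,t)-\gamma_*(t)\}/n$. When $v$ is only a random intercept, $\gamma_*$ is the reciprocal of its Fisher information for location, which is the classical bound.

In case (iv), $n^{-1/2}$ is the wrong scale. Define

$$\rho_0=h_0^s+\min(n^{-1/2}\tau^{1/4},h_2^s),\qquad\rho_q=\{h_0+\min(h_1,h_2)\}^{s-q},\quad1\le q\le p.$$

The *targets of order 0* are $\beta_r(t)$ for $r\ge2$ and $\beta_1(t)-\beta_1(0)$. The targets of order $q\ge1$ are all the $\beta^{(q)}_r(t)$. In what follows $T\to\infty$, $n$ depends on $T$, and $O_p$-statements are uniform over $t\in[0,1]$ and over the class $\mathcal B$ in condition (c).

*Theorem 2.* Suppose that conditions (a)–(d) hold, $a$ is not constant and $T\le n^K$. The estimator of Section 3.2 estimates the targets of order 0 with error $O_p(\rho_0)$.

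*Theorem 3.* Suppose that conditions (a)–(d) hold. Assume either that $n\to\infty$ and $a$ is not constant, or that $n$ is arbitrary and $a'\ne0$ almost everywhere. For $1\le q\le p$, the estimator of Section 3.3 has error $O_p(\rho_q)$.

These estimators use neither $a$ nor $b$. Knowing them would not improve the rates.

*Theorem 4.* Suppose that conditions (a)–(d) hold, with normal $e_{ij}$ if $\sigma>0$. There is a $c>0$ such that, for large $T$, every estimator of a target of order $q\in\{0,\dots,p\}$ satisfies

$$\sup_{\beta\in\mathcal B,\ t\in[0,1]}\Pr(|\text{error}|\ge c\rho_q)\ge\tfrac14,$$

even if it uses the law of $v$.

*Corollary 1.* Under the conditions of theorem 2, with $\sigma>0$ and normal measurement errors, the minimax rate for the targets of order 0 is as follows.

| Range of $T$ | Minimax rate |
|---|---|
| $T\le n^{1/(2s)}$ | $T^{-s}$ |
| $n^{1/(2s)}\le T\le n^{4/(6s-1)}$ | $(nT)^{-s/(2s+1)}$ |
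| $n^{4/(6s-1)}\le T\le n^{4/(2s-1)}$ | $n^{-1/2}T^{-1/8}$ |
| $n^{4/(2s-1)}\le T\le n^K$ | $(nT^{1/2})^{-s/(2s+1)}$ |

The last three ranges lie on the plateau $n^{-1/2}$ of the worst case theory. The third rate reflects a balance. The error of the two-step estimator varies by about $(h/n)^{1/2}$ over a window of length $h$, whereas roughness determines its average over the window to within $\{\tau/(nh)\}^{1/2}$. These are equal at $h=\tau^{1/2}$, whatever the value of $s$.

Theorem 3 also recovers the conclusion that Fan and Zhang (2000) drew from stationarity, although for rough trajectories and a non-linear estimator. If $a'\ne0$ almost everywhere, derivatives can be estimated consistently with bounded $n$. The optimal rate is then $T^{-(s-q)/(2s+1)}$ without measurement error, and the square root of this with normal measurement error.

*Remark 1.* The rates hold for each fixed law of $v$, and the tuning constants were chosen to simplify the proofs. We have not determined the minimax rate of order 0 when $T$ grows faster than every power of $n$. Theorem 1 makes no claim about the intercept.

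## Appendix A

### A.1. Preliminaries

We use the following conditions.

(a) The $X_i$ are non-random and uniformly bounded, $X_{i1}=1$, and the eigenvalues of $\Omega_n$ are bounded away from 0.

(b) The $v_i$ are independent copies of a centred, mean-square continuous process with bounded fourth moments. The $e_{ij}$ are independent and identically distributed, independent of the $v_i$, with mean 0, variance 1 and all moments finite. These laws and $\sigma\ge0$ are fixed.

(c) The function $\beta$ belongs to the class $\mathcal B$ whose components have derivatives of orders $0,\dots,p$ bounded by a fixed $L$, the last being Lipschitz with constant $L$.

(d) The process $v$ is a stationary solution of (1.3) with all moments finite. All derivatives of $a$ and $b$ of positive order exist and are bounded, and $a$ is bounded above and away from 0.

Under (d), $v$ is time reversible (Kent, 1978). Its stationary density is proportional to $a^{-1}\exp(\int2b/a)$, and so is at least $c\exp(-Cx^2)$.

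Write $\xi=O_*(x)$ if $E|\xi|^j\le C_jx^j$ for every $j$. Write $\xi\prec x$, or $\xi=O_\prec(x)$, if $\Pr(|\xi|>n^\varepsilon x)=O(n^{-j})$ for all $\varepsilon>0$ and $j$. Both are uniform in indices, $t$ and $\beta$. The first implies the second, and the second holds simultaneously for polynomially many indices.

Under (d), $v(t)-v(t')=O_*(|t-t'|^{1/2})$. Hence $\bar v(t)=\mathcal L\{v_i(t)\}$ is $O_*(n^{-1/2})$, its increments are $O_*\{(|t-t'|/n)^{1/2}\}$, and

$$\hat\beta^{(q)}(t)-\beta^{(q)}(t)=\mathbf 1_{\{q=0\}}\bar v(t)+h^{-q}O_*\{h^s+(h/n)^{1/2}+\sigma(nTh)^{-1/2}\}.\tag{A.1}$$

For $F\in\mathcal C$ put $F^\circ=F-\sum_\ell(E\,\partial_\ell F)v(u_\ell)$.

*Lemma 1.* Under (b), $\gamma_*(t)=\inf_{F\in\mathcal C}\operatorname{var}\{v(t)-F^\circ\}$, and every $f$ with $I(f)<\infty$ is continuous.

*Proof.* Each $F$ defines a finitely supported signed measure by $\mu_F(f)=E\,\partial_fF$, and linear $F$ produce all such measures. The formula $N(\mu)=\inf\{\operatorname{var}(F)^{1/2}:\mu_F=\mu\}$ defines a seminorm. Linear forms on these measures are functions $f$, and $I(f)\le1$ says that the form is dominated by $N$. The Hahn–Banach theorem gives $\gamma_*(t)=N(\delta_t)^2$. The members of $\mathcal C$ with measure $\delta_t$ are exactly the $v(t)-F^\circ$. Continuity follows from (4.1) with $F=v(t)-v(t')$. ∎

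*Lemma 2.* Suppose that $(E\,\partial_fF)^2\le\mathcal I\operatorname{var}(F)$ for all $C^2$ functions $F$ of one subject's errors $(\epsilon_j)_{j\le T}$ with bounded first and second derivatives. This holds with $\mathcal I=I(f)$. If $E_\theta$ denotes expectation under $\beta+\theta f\mathbf c$, every bounded statistic $\Psi$ satisfies

$$|E_\theta\Psi-E_0\Psi|\le(n\mathcal I\,\mathbf c^{\rm T}\Omega_n\mathbf c)^{1/2}\int_0^\theta(E_u\Psi^2)^{1/2}\,du.$$

*Proof.* The claim about $I(f)$ follows by averaging $F$ over the measurement errors. Let $\Psi$ be smooth with compact support, and let $\Psi_i$ be its conditional expectation given subject $i$. Then $dE_u\Psi/du=\sum_iX_i^{\rm T}\mathbf c\,E_u\partial_f\Psi_i$, and independence gives $\sum_i\operatorname{var}(\Psi_i)\le E_u\Psi^2$. Apply the Cauchy–Schwarz inequality and integrate. General $\Psi$ follow by approximation in $L^2(P_0+P_\theta+\int_0^\theta P_u\,du)$. ∎

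Let $\mathcal F_l$ be generated by a subject's trajectory and measurement errors up to time $l\tau$. Suppose that $H_l$ is $\mathcal F_l$-measurable, $\xi_l$ is $\mathcal F_{l+3}$-measurable, $E(\xi_l|\mathcal F_l)=0$, and both are $O_*(1)$. Burkholder's inequality on each residue class modulo 3 gives, for non-random $\alpha_l$,

$$\sum\alpha_lH_l\xi_l=O_*\Big\{\Big(\sum\alpha_l^2\Big)^{1/2}\Big\}.\tag{A.2}$$

Let $\bar\epsilon_l$ be the mean error in block $l$, and put $\nabla_l=\bar\epsilon_{l+3}-2\bar\epsilon_{l+2}+\bar\epsilon_{l+1}$. Put $\kappa=1+k^{-2}$ and $A=\kappa a+6\sigma^2/(k\tau)$. Since $k\tau\ge1$ when $\sigma>0$, $A$ and each of its derivatives are bounded uniformly in $T$.

*Lemma 3.* Under (b) and (d), $\bar\epsilon_{l+j}-v(l\tau)=O_*(\tau^{1/2})$ for $0\le j\le3$, and

$$E(\nabla_l|\mathcal F_l)=O_*(\tau^{3/2}),\qquad E(\nabla_l^2/\tau\,|\,\mathcal F_l)=A\{v(l\tau)\}+O_*(\tau^{1/2}).$$

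*Proof.* The first claim uses $\sigma k^{-1/2}\le\sigma\tau^{1/2}$. Summation by parts writes the trajectory part of $\nabla_l$ as $\int\chi\,dv$. Here $\chi$ is a step function on $[l\tau,(l+3)\tau]$ with $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2=\kappa\tau$. We may subtract $b\{v(l\tau)\}$ from the drift, which therefore contributes $O_*(\tau^{3/2})$. The stochastic integral has conditional variance $\kappa\tau a\{v(l\tau)\}+O_*(\tau^{3/2})$. The measurement errors add $6\sigma^2/k$. ∎

The next lemma obtains a score by integration by parts, an idea used for diffusions by Gobet (2001).

*Lemma 4.* Assume (b) and (d), with normal $e_{ij}$ if $\sigma>0$, and let $T$ be large. Let $f(t)=f_0\{(t-t_0)/h\}$, where $f_0$ is a fixed smooth function supported in $[-1,1]$ and $[t_0-h,t_0+h]\subset[\frac14,\frac34]$. If $h\ge\tau/2$, the hypothesis of lemma 2 holds with $\mathcal I=C(1/h+h/\tau)$. If $\sigma>0$ and $h\ge1/T$, it holds with $\mathcal I=CTh$.

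*Proof.* It suffices to find $S$ with $E\,\partial_fF=E(FS)$ for all $F$ and $ES^2\le\mathcal I$. For the second claim take $S=\sigma^{-1}\sum f(t_j)e_j$.

For the first, put $Z(t)=\int_0^{v(t)}a^{-1/2}$ and define $\varphi$ by $\varphi\{Z(t)\}=a\{v(t)\}^{-1/2}$. Then $dZ=\tilde b(Z)\,dt+dW$, where $\tilde b$ and its derivatives have at most linear growth. Take as reference measure Brownian motion started from Lebesgue measure. By the formulae of Girsanov and Itô, the density of $Z$ is a function of its two end points times $\exp\{-\int_0^1V(Z)\,dt\}$, where $V=(\tilde b^2+\tilde b')/2$.

Write $Z_l=Z(l\tau)$, $f_l=f(l\tau)$ and $\mathcal D_l=f_l\varphi(Z_l)$, and let $\mathcal D(t)$ interpolate the $\mathcal D_l$ linearly. Under the reference measure, the $Z_l$ have normal increments and are independent of the bridges between them. Hold the bridges fixed and integrate by parts along the vector field $\sum\mathcal D_l\,\partial/\partial Z_l$, which does not move the end points. All terms are integrable, and we obtain

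$$E\sum_j\frac{\mathcal D(t_j)}{\varphi\{Z(t_j)\}}\partial_jF=E(FS_1),\qquad S_1=\sum_l\Big\{\frac{\Delta Z_l\,\Delta\mathcal D_l}\tau-f_l\varphi'(Z_l)\Big\}+\int_0^1V'(Z)\mathcal D\,dt,$$

where $\Delta$ denotes a forward difference. By Taylor expansion the $l$th summand is

$$\tau^{-1}\Delta f_l\,\varphi(Z_l)\Delta W_l+f_l\varphi'(Z_l)\{(\Delta W_l)^2/\tau-1\}+O_*(|\Delta f_l|+|f_l|\tau^{1/2}).$$

The first two terms are martingale differences, with total variances $O(1/h)$ and $O(h/\tau)$. The remainders sum to $O_*(1+h\tau^{-1/2})$. Hence $ES_1^2\le C(1/h+h/\tau)$.

The discrepancies $\ell_j=f(t_j)-\mathcal D(t_j)/\varphi\{Z(t_j)\}$ vanish if $\sigma=0$, and then $S=S_1$. Otherwise they are $O_*(\tau^{1/2}+\tau/h)$, and only $O(Th)$ of them are non-zero. Normal integration by parts gives $E\sum\ell_j\partial_jF=E(FS_2)$ with $S_2=\sigma^{-1}\sum\ell_je_j$. Since $T\tau^2\le4$,

$$ES_2^2\le CTh(\tau+\tau^2/h^2)\le C(h/\tau+1/h).$$

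Take $S=S_1+S_2$. ∎

*Lemma 5.* Assume the conditions of theorem 2 and $T\ge n^{1/(2s)}$. Suppose that the pilot satisfies

$$\beta(t_j)-\hat\beta(t_j)=c\,\iota_1+\Delta_j,\qquad c\prec g,\qquad\Delta_j\prec\delta,\qquad\Delta_j-\Delta_{j'}\prec\delta'\quad(|j-j'|\le k).$$

Suppose also that $\delta$ and $\nu=\delta'\tau^{1/2}+\delta'^2/\tau$ are $O(n^{-1/2})$. Put $\zeta=g^{-4}(\tau^{1/2}+\delta+\nu)$. Then

$$d_l=\bar\Delta_l+c'\iota_1+N_l+O_\prec(\zeta n^{-1/2}+\nu),\tag{A.3}$$

where $\bar\Delta_l$ is a block mean and $c'\prec g$ does not depend on $l$. For non-random $\alpha_l$, the sum $\sum\alpha_lN_l$ is both $O_p$ and $O_\prec$ of $(\sum\alpha_l^2/n)^{1/2}$.

*Proof.* We have $\tau^{1/2}\le Cn^{-1/(8s)}\le Cg^{12}$, so $\zeta\le Cg^8$. Condition on the pilot, discarding the negligible event on which its bounds fail. Write $z_{il}=y_{il}+x_{il}$, where $y_{il}=\bar\epsilon_{il}+c$ and $x_{il}=X_i^{\rm T}\bar\Delta_l$. With $\tilde A=A(\cdot-c)$, lemma 3 gives

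$$R_{il}=\tilde A(y_{il})+r_{il}+\xi_{il}+O_\prec(\nu).$$

Here $\xi_{il}=R_{il}-E(R_{il}|\mathcal F_l)=O_*(1)$ and $r_{il}=E(\nabla_{il}^2/\tau|\mathcal F_l)-A(\bar\epsilon_{il})=O_*(\tau^{1/2})$. By stationarity and the Markov property, the law of $(y_{il},r_{il})$ depends on neither $i$ nor $l$.

Consider one fitting interval, with monomials rescaled to $[-1,1]$. Bound its averaged Gram matrix from below by replacing the indicator of the interval with a tent function. The entries are then averages of bounded functions with Lipschitz constant $C/g$. If $z_{il}$ is replaced by $v_i(l\tau)+c$, the expected matrix has smallest eigenvalue at least $C^{-1}g\exp(-C\Lambda^2)=gn^{-o(1)}$. The replacement costs $O_\prec\{(\tau^{1/2}+\delta)/g\}=O_\prec(g^{11})$. Sampling costs $O_\prec(n^{-1/2})$, by Hoeffding's inequality across subjects. The inverse Gram matrix is therefore $O_\prec(g^{-1})$.

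On this interval, $R_{il}$ differs from the Taylor polynomial of $\tilde A$ at $z_{il}$ by $\xi_{il}+O_\prec(\tau^{1/2}+\delta+\nu)$, because $g^{50sK}\le\tau^{1/2}$. By (A.2), the averages involving $\xi_{il}$ are $O_\prec(\tau^{1/2})$. The fitted coefficients thus have error $O_\prec(g^3\zeta)$. It follows that $\hat A-\tilde A$ and its first three derivatives are $O_\prec(\zeta)$ uniformly on $[-\Lambda-1,\Lambda+1]$.

Condition also on $\hat A$, again discarding a negligible event. Then

$$J=E(\psi\hat A')(y_{il})=\kappa^2E\,a'\{v(0)\}^2+o(1)$$

is bounded away from 0, and $\hat J-J\prec n^{-1/2}$. Expansion in $x_{il}$ gives

$$\psi(z_{il})\{\hat A(z_{il})-R_{il}\}=x_{il}(\psi\hat A')(y_{il})+H_{il}-\psi(z_{il})\xi_{il}+O_\prec(\delta\zeta+\nu),$$

where $H_{il}=\psi(y_{il})\{\hat A(y_{il})-\tilde A(y_{il})-r_{il}\}$.

Apply $\mathcal L$. The first term becomes $J\bar\Delta_l+O_\prec(\delta n^{-1/2})$. The second becomes $(EH_{il})\iota_1+O_\prec(\zeta n^{-1/2})$, where $EH_{il}\prec\zeta$ does not depend on $l$. Dividing by $\hat J$ proves (A.3) with $N_l=-\hat J^{-1}\mathcal L\{\psi(z_{il})\xi_{il}\}$. The last claim follows from (A.2) and independence across subjects. ∎

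In the last lemma, a superscript 0 marks quantities of Section 3.3 computed with $\beta=0$. Time and blocks are counted from the start of the window, $v_0$ is the value of the trajectory there, and $Q=h^{-1/2}(P^0-v_0)$.

*Lemma 6.* Under (a)–(d) and (2.3), $\Gamma^0$ and the coefficients of $Q$ are $O_*(1)$. Moreover:

(i) $B^0=\kappa a'(v_0)\det\Gamma^0+O_*(\eta+h^{1/2})$ and $D^0=B^0Q'(0)+O_*(\eta)$;

(ii) $B-B^0$ and $D-D^0$ are $O_*(h^{s-1/2})$;

(iii) $(B^0,D^0,Q'(0))$ has the same law as $(B^0,-D^0,-Q'(0))$;

(iv) $\det\Gamma^0$ converges in law to an almost surely positive limit.

*Proof.* Note that $h\to0$, $m\to\infty$ and $m^{-1/2}=\eta h^{1/2}\ge ch^s$. The coefficients of $Q$ are averages, with bounded weights, of $h^{-1/2}(\epsilon_j-v_0)$. The trajectory contributes $O_*(1)$ and the measurement errors $O_*(1/m)$. With $V_l=h^{-1/2}[v\{(l-2)\tau\}-v_0]$, lemma 3 gives

$$U_l^0=V_l-Q(u_l)+O_*(m^{-1/2}),\qquad R_l^0=A(v_0+h^{1/2}V_l)+\xi_l+O_*(m^{-1/2}),$$

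where $\xi_l$ is $\nabla_{l-2}^2/\tau$ minus its conditional mean given $\mathcal F_{l-2}$. In particular $\Gamma^0=O_*(1)$. For bounded non-random $\alpha_l$ and fixed $j$,

$$m^{-1}\sum\alpha_l(U_l^0)^j\xi_l=O_*(m^{-1/2}).\tag{A.4}$$

To see this, expand $\{V_l-Q(u_l)\}^j$, take the coefficients of $Q$ outside the sum, and use (A.2).

(i) Let $\Pi$ be the Taylor polynomial of degree $2s-1$ of $z\mapsto A(v_0+h^{1/2}z)$. Write $\Pi\{y+Q(u)\}=\phi(u,y)^{\rm T}\pi$. Then $R_l^0=\phi_l^{\rm T}\pi+\xi_l+O_*(m^{-1/2})$. By (A.4), the vector in (3.5) equals $h^{-1/2}(\det\Gamma^0)\pi+O_*(\eta)$. The entry of $\pi$ for $y$ is $\Pi'\{Q(0)\}=h^{1/2}\kappa a'(v_0)+O_*(h)$. The entry for $u$ is $Q'(0)$ times this.

(ii) The fit removes the Taylor polynomial of $X_i^{\rm T}\beta$. Hence $U_l=U_l^0+h^{s-1/2}\alpha_l$, with non-random $\alpha_l=O(1)$ and $\alpha_{l+1}-\alpha_l=O(1/m)$. It follows that $\Gamma-\Gamma^0$ and $h^{-1/2}(R_l-R_l^0)$ are $O_*(h^{s-1/2})$. Since $\phi$ contains the constant, subtracting $A(v_0)$ from every $R_l$ leaves $B$ and $D$ unchanged. Now $h^{-1/2}\{R_l^0-A(v_0)\}=h^{-1/2}\xi_l+O_*(1)$. Expand the powers of $U_l$ binomially, and use (A.4) and $\eta\le1$.

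(iii) Reversing the errors in the window preserves their law. It replaces $u$ by $-u$, and so changes the signs of $Q'(0)$ and of the entries in (3.5) that are odd in $u$.

(iv) The rescaled trajectory is $a(v_0)^{1/2}$ times a Brownian motion, plus $O_*(h^{1/2})$. So $\Gamma^0$ converges in law to the Gram matrix of the monomials along the graph of this process minus its polynomial projection. If the limit is singular, some non-zero polynomial in $(u,y)$ vanishes on a Brownian graph over an interval. Choose one of least degree in $y$; this degree is positive. Its $y$-derivative is non-zero somewhere on that part of the graph. The implicit function theorem then makes the Brownian path differentiable there, an event of probability 0. ∎

### A.2. Proofs

#### A.2.1. *Proof of theorem 1*

(i) Put $G_{im}=\Phi_m(\epsilon_i^*)-\sum_\ell\{E\,\partial_\ell\Phi_m(\epsilon_i^*)\}\epsilon_i^*(u_\ell)$. The $L^4$-norm of $\mathcal L\{\epsilon_i^*(u)\}$ is $O(n^{-1/2})$, and $\mathcal L\{\hat v_i(u)\}=0$. Taylor expansion using (2.2) therefore gives

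$$\|\hat G_{im}-G_{im}\|_{L^2}\le C2^{-m}n^{-1/2},\qquad E|\mathcal L(\hat G_{im})-\mathcal L(G_{im})|\le C2^{-m}/n.$$

Let $\lambda_n$ minimize $\operatorname{var}\{\epsilon_i^*(t)-\lambda^{\rm T}G_i\}+n^{-1/10}\|\lambda\|^2$, so that $\|\lambda_n\|^2\le Cn^{1/10}$. The sample and population covariance operators differ by $O_p(n^{-1/2})$, whence $\|\hat\lambda-\lambda_n\|=O_p(n^{-3/10})$. Also $\|\mathcal L_r(G_i)\|=O_p(n^{-1/2})$, because $\mathcal L_r(1)=0$.

Under $\beta+n^{-1/2}f\mathbf c$ the smoothing bias is $o(n^{-1/2})$. The error of estimator (3.1) is thus

$$\mathcal L_r(H_i-EH_i)+o_p(n^{-1/2}),\qquad H_i=\epsilon_i^*(t)-\lambda_n^{\rm T}G_i.$$

Since $EH_i^4=o(n)$, the central limit theorem reduces the claim to $\operatorname{var}(H_i)\to\gamma_*(t)$.

We have $\epsilon_i^*(u)\to v_i(u)$ in $L^2$. By the definition of $\lambda_n$, it follows that $\limsup\operatorname{var}(H_i)\le\operatorname{var}\{v(t)-F^\circ\}$ for every finite combination $F$ of the $\Phi_m$. Any $F\in\mathcal C$ and its gradient can be approximated in $L^2$ by such combinations: move its time points into the dense sequence, cut it off, periodize it and truncate the Fourier series. Lemma 1 gives $\limsup\operatorname{var}(H_i)\le\gamma_*(t)$.

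Conversely, if $I(f)\le1$, lemmas 1 and 2 give

$$\operatorname{var}(H_i)\ge(E\,\partial_fH_i)^2=\Big\{\sum_jw_{0,j}(t)f(t_j)\Big\}^2\to f(t)^2.$$

(ii) Let $Z$ have the limit law, let $I(f)\le1$, and take $\mathbf c=n^{-1/2}\Omega^{-1}\iota_r$ in lemma 2. Put $g_M(x)=M\tanh(x/M)$, and let $\Psi$ be $g_M$ of $n^{1/2}$ times the difference between the estimator and $\beta_r(t)$. Let $n\to\infty$, divide by $\theta$ and let $\theta\to0$. This gives

$$\omega^{rr}|f(t)|\,E\,g_M'(Z)\le\{\omega^{rr}E\,g_M(Z)^2\}^{1/2}.$$

Let $M\to\infty$ and take the supremum over $f$.

(iii) The inequality is lemma 1 with $F=0$. Equality at $t$ holds exactly when $v(t)$ is uncorrelated with every $F^\circ$, that is, when

$$E\{v(t)F\}=\sum_\ell\gamma_0(t,u_\ell)E\,\partial_\ell F.$$

Gaussian processes satisfy this identity. Conversely, suppose that it holds for all $t$, and apply it to sines and cosines. Each finite dimensional characteristic function $\chi$ then solves $\nabla\chi(x)=-\Sigma x\,\chi(x)$, where $\Sigma$ is the covariance matrix. So $v$ is Gaussian.

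(iv) Let $I(f)<\infty$, write $v_l=v(l/N)$, and take

$$F=N^{-1}\sum_{l<N}f(l/N)\,a'(v_l)\{a(v_l)-N(v_{l+1}-v_l)^2\}.$$

Inequality (4.1) extends to this $F$ by truncation. The braces have conditional mean $O_*(N^{-1/2})$, so $\operatorname{var}(F)\to0$. Since $f$ is continuous and $N\,E\{a'(v_l)(v_{l+1}-v_l)\}$ is bounded, $E\,\partial_fF\to E\,a'\{v(0)\}^2\int f^2$. Hence $f=0$. ∎

#### A.2.2. *Proof of theorem 2*

By (A.1), the initial pilot satisfies

$$\hat\beta(t)-\beta(t)=\bar v(t)+O_*\{h_0^s+(\tau/n)^{1/2}\}.\tag{A.5}$$

If $T<n^{1/(2s)}$, then $n^{-1/2}\le h_0^s$ and we are done. Otherwise $h_0^s=O(n^{-1/2})$, and we may take $c=0$, $\delta=n^{-1/2}$ and $\delta'=h_0^s+(\tau/n)^{1/2}$. Multiples of $\iota_1$ that are constant in time do not affect the targets.

Suppose first that the design is not very dense, so that $\tau>n^{-2/3}$ and $\rho_0=h_0^s+n^{-1/2}\tau^{1/4}$. We have $T^{-s}\le\tau^2$ and, if $\sigma>0$,

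$$(nT)^{-s/(2s+1)}\le\tau(\tau n^s)^{-1/(2s+1)}\le\tau n^{-1/4}.$$

Also $n^{-1}\le\rho_0n^{-1/3}$. Consequently

$$\nu\le C\rho_0(\tau^{1/2}+n^{-1/4}),\qquad\zeta n^{-1/2}\le Cg^{-4}\rho_0(\tau^{1/4}+n^{-1/3}).$$

So lemma 5 applies, with remainder $O_\prec(g\rho_0)=o_p(\rho_0)$. The blocks in (3.3) lie within $C\tau^{1/2}$ of $t$. By (A.5), the mean of their $\bar\Delta_l$ differs from $\beta(t)-\hat\beta(t)$ by $O_*(\rho_0)$. The mean of their $N_l$ is $O_p(n^{-1/2}\tau^{1/4})$. This proves the first case.

Now let the design be very dense, and put $h=h_2$. Then $\tau^{2s-1}\le n^{-2}$, which gives $h_0^{2s}\le C\tau/n$. We may therefore take $\delta'=\delta\tau^{1/2}$.

Consider any round whose pilot has $\delta'=\delta\tau^{1/2}$ and $\delta=O(n^{-1/2})$. Then $\nu=\delta\tau+\delta^2$, and lemma 5 gives

$$\hat\beta(t_j)+d_{l(j)}=\beta(t_j)+(c'-c)\iota_1+N_{l(j)}+O_\prec\{g^{-4}n^{-1/2}(\tau^{1/2}+\delta)\}.$$

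Since $(\tau/n)^{1/2}=h^{s+1/2}$ and $h^{1/2}\le g^{20}$, the remainder is $O_\prec\{g(h^s+n^{-1/3}\delta)\}$. In (3.4) the smoothing bias is $O(h^s)$. The $N_l$ contribute a term that is both $O_p$ and $O_\prec$ of $\{\tau/(nh)\}^{1/2}=h^s$.

Up to its constant, the next pilot thus has error $O_\prec(\delta_+)$, where $\delta_+=h^s+n^{-1/3}\delta=O(n^{-1/2})$. By the interpolation step, this error has Lipschitz constant $O_\prec(\delta_+/h)$. As $\tau/h\le\tau^{1/2}$, the hypothesis holds again with $\delta_+$ in place of $\delta$. Since $h^s\ge n^{-(K+1)/2}$, we have $\delta=O(h^s)$ after $2K$ rounds. The last round then has error $O_p(h^s)$. ∎

#### A.2.3. *Proof of theorem 3*

If the design is not very dense, the result follows from (A.1), since $(h/n)^{1/2}\le h^s$ for $h\ge h_1$.

Otherwise $P_i'(0)/h=X_i^{\rm T}\beta'(t^*)+h^{-1/2}Q_i'(0)+O(h^{s-1})$. By lemma 6(i) and (ii), the error of (3.6) is

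$$M_n^{-1}\,n^{-1}\sum_iX_i\{h^{-1/2}\Xi_i+O_*(h^{s-1})\},$$

where

$$M_n=n^{-1}\sum_i(B_i^2+\eta)X_iX_i^{\rm T},\qquad\Xi_i=B_i^0\{B_i^0Q_i'(0)-D_i^0\}+\eta Q_i'(0).$$

The $\Xi_i$ are independent and $O_*(\eta)$. By lemma 6(iii) their mean is exactly 0. Their contribution to the average is therefore $O_*\{\eta(nh)^{-1/2}\}=O_*(h^{s-1})$.

It remains to show that $M_n^{-1}=O_p(1)$, and it suffices to do so along subsequences. If $\eta$ is bounded away from 0, use $M_n\succeq\eta\Omega_n$. If $\eta\to0$, then $B_i=\kappa a'(v_{i0})\det\Gamma_i^0+o_p(1)$ and lemma 6(iv) applies. When $n\to\infty$, there is a $c>0$ such that eventually $\Pr(|B_i|>c)>c$ for all $i$. The law of large numbers for $\mathbf 1_{\{|B_i|>c\}}X_iX_i^{\rm T}$ gives the claim. When $n$ is bounded and $a'\ne0$ almost everywhere, $\min_i|B_i|$ is bounded away from 0 in probability, which again gives the claim.

Each raw estimate thus has error $O_p(h^{s-1})$. Interpolation at $p$ points spaced by $h$, followed by $q-1$ differentiations, gives error $O_p(h^{s-q})$. ∎

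#### A.2.4. *Proof of theorem 4*

Let $t_0$ be midway between two consecutive time points near $\frac12$. Take $f$ as in lemma 4, with $f_0^{(q)}(0)\ne0$. Compare $\beta=0$ with $\beta=\theta f\iota_r$, which lies in $\mathcal B$ if $\theta\le ch^s$ for small $c$. The two targets differ by a constant times $\theta h^{-q}$.

By lemma 2, the total variation distance between the two laws is at most $C\theta(n\mathcal I)^{1/2}$. When this is at most $\frac12$, every estimator errs by at least half the separation with probability at least $\frac14$ under one of the laws. With $c$ small, each of the following choices qualifies.

1. Take $h=1/(2T)$ and $\theta=ch^s$. Then $f$ vanishes at every time point.

2. If $\sigma>0$ and $h=(nT)^{-1/(2s+1)}\ge1/T$, take $\theta=ch^s$ and $\mathcal I=CTh$.

3. If $h=\min(h_1,h_2)\ge h_0$, take $\theta=ch^s$ and $\mathcal I=C(1/h+h/\tau)$. We check that $h\ge\tau/2$. This is clear if $\sigma=0$ or if (2.3) holds. Otherwise $h=h_1\ge h_0$ gives $Th_1^2=nTh_1^{2s+1}\ge1$.

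4. Take $h=\max(\tau^{1/2},h_2)$, $\mathcal I=Ch/\tau$ and $\theta=c\{\tau/(nh)\}^{1/2}\le ch^s$. Then $\theta=c\min(n^{-1/2}\tau^{1/4},h_2^s)$.

Choices 1, 2 and 4 give $\rho_0$. Choices 1, 2 and 3 give $\rho_q$ for $q\ge1$. ∎

Corollary 1 follows from theorems 2 and 4 by comparing the terms of $\rho_0$ with $\tau\asymp T^{-1/2}$.
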